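\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\qed}{\hspace*{\fill}$\Box$\smallskip}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\qed}

\begin{document}

\title{On the Random Greedy Algorithm for Vertex Cover Valuations:\\ A Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski and Mor proved that in a combinatorial auction with vertex cover valuations, allocating the items greedily in a uniformly random order gives a $\frac 7 4$ approximation to the optimal welfare in expectation. This note gives a short, self-contained proof of their theorem, by adding up two linear inequalities. A few more lines improve the ratio to $\frac 5 3$ in the same setting.
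\end{abstract}

\section{Introduction}

A combinatorial auction divides a set $M$ of $m$ items among $n$ bidders. Bidder $i$ has value $v_i(S)$ for a bundle $S\subseteq M$, and we look for disjoint bundles $S_1,\ldots,S_n$ with large welfare $\sum_i v_i(S_i)$. Write $v(j)$ for $v(\{j\})$, and $v(j|S)$ for the marginal value $v(S\cup\{j\})-v(S)$. All valuations in this note vanish on the empty set and are monotone and submodular: marginal values are nonnegative and do not increase as $S$ grows.

The greedy algorithm hands each item in turn to a bidder whose marginal value for it is highest. It obtains half of the optimal welfare whatever the order of the items \cite{FNW78,LLN01}. Dobzinski and Mor \cite{DM15} showed that a uniformly random order does better for \emph{vertex cover valuations}, where each bidder has a simple unweighted graph on the items and values a bundle by the number of edges it touches. Our purpose is to give a simpler proof of their result.

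\vspace{0.1in}\noindent\textbf{Theorem (\cite{DM15}):} For bidders with vertex cover valuations, the greedy algorithm in a uniformly random order obtains at least $\frac 4 7$ of the optimal welfare in expectation.

\vspace{0.1in}\noindent Let $W$ be the welfare of the algorithm and $OPT$ the optimal welfare. Let $d_j$ be the value of item $j$ alone to the bidder who gets it in the optimum, and let $c_j$ be its highest value to any other bidder. We prove that
\[
3W\ \ge\ \sum_j (d_j+c_j)
\qquad\text{and}\qquad
4E[W]\ \ge\ 2\,OPT+\sum_j (d_j-c_j).
\]
The first inequality is a count of edges and holds in every order. The second is the usual analysis of the greedy algorithm, with a saving for items that reach their optimal owner. Since $\sum_j d_j\ge OPT$, their sum gives the theorem. We also show that the same estimates, combined item by item, raise $\frac 4 7$ to $\frac 3 5$.

The basic observations come from \cite{DM15}: comparing the owner of an item with the strongest competitor, counting edges that are covered before the item arrives, and noting that the owner wins an item that precedes enough of its neighbours. The simplification is in how they are used. The proof in \cite{DM15} follows a residual optimum through the run. For every item it bounds both the expected drop in this quantity and the expected gain, the latter through the expectation of a maximum. It then cancels a quadratic term between these bounds, and treats items with $c_j>d_j$ by a second pair of bounds. We separate the edge count from the randomness altogether. As a result we need no residual optimum, no estimate of the expected maximum, and no separate analysis of two classes of items. The only calculation left is the sum of an arithmetic progression.

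Later work on the random order model deals with wider classes of valuations. For general monotone submodular bidders, Korula, Mirrokni and Zadimoghaddam \cite{KMZ18} showed that the greedy algorithm obtains a $0.5052$ fraction of the optimum, and Buchbinder, Feldman, Filmus and Garg \cite{BFFG18} obtained $0.5096$ by a simpler argument. Bei, Tang and Wu \cite{BTW26} obtained $(5-2\sqrt3)/3\approx 0.512$ for a class that contains all coverage valuations. These constants are below $\frac 4 7\approx 0.571$, so they do not imply the theorem. We know of no earlier proof of it other than the one in \cite{DM15}.

The exact guarantee for vertex cover valuations is not determined here. An example in \cite{DM15}, with a specified tie-breaking rule, shows that it is at most $\frac{177}{240}$. It would be interesting to know whether it exceeds $1-\frac 1 e$.

\section{Preliminaries}

The algorithm under study is the following.

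\subsubsection*{Random Greedy}
\begin{enumerate}
\item Start with empty bundles $S_1,\ldots,S_n$, and let the items arrive in a uniformly random order.
\item When item $j$ arrives, add it to a bundle $S_i$ for which $v_i(j|S_i)$ is largest. Ties may be broken in any way.
\end{enumerate}

Below, $S_i$ always denotes the final bundle of bidder $i$. The \emph{gain} $g_j$ is the largest marginal value of item $j$ at the moment it arrives. The welfare of the algorithm is thus
\[
W=\sum_i v_i(S_i)=\sum_j g_j .
\]

\begin{definition}[vertex cover valuations]
Let $G$ be a simple undirected graph on the vertex set $M$. A bundle \emph{covers} an edge if it contains at least one of its endpoints. The \emph{vertex cover valuation} of $G$ assigns to each bundle the number of edges that it covers.
\end{definition}

Throughout, $v_i$ is the vertex cover valuation of a graph $G_i$. So $v_i(j)$ is the degree of $j$ in $G_i$, and $v_i(j|S)$ is the number of edges of $G_i$ at $j$ that $S$ does not cover. We regard edges of different bidders as distinct. At any moment of the run, an edge of $G_i$ is called \emph{covered} if the current bundle of bidder $i$ covers it. Exactly $W$ edges are covered at the end.

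\section{The Approximation Ratio for Vertex Cover Valuations}

The algorithm is optimal when there is one bidder, so assume $n\ge 2$. Fix an optimal allocation $(OPT_1,\ldots,OPT_n)$, of welfare $OPT$. By monotonicity we may assume that it allocates every item. Call the bidder $O(j)$ who gets $j$ in this allocation the \emph{owner} of $j$, and set
\[
d_j=v_{O(j)}(j),\qquad c_j=\max_{i\ne O(j)}v_i(j).
\]
These integers do not depend on the order of arrival. By submodularity, $\sum_j d_j\ge OPT$.

\subsection{The Main Result}

\begin{theorem}\label{main}
If all valuations are vertex cover valuations, then $E[W]\ge\frac 4 7\,OPT$.
\end{theorem}
\begin{proof}
We use two claims, both proved below. The first is useful when the competition for the items is strong, and the second when it is weak.

\begin{claim}\label{strong}
In every run, $3W\ge\sum_j(d_j+c_j)$.
\end{claim}

\begin{claim}\label{weak}
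$4E[W]\ge 2\,OPT+\sum_j(d_j-c_j)$.
\end{claim}

\noindent Taking expectations in the first and adding the second gives $7E[W]\ge 2\,OPT+2\sum_j d_j\ge 4\,OPT$.
\end{proof}

\subsubsection*{Proof of Claim \ref{strong}}

Let $b_j$ be the number of edges at $j$, in all the graphs together, that are already covered when $j$ arrives. An edge can be counted in this way only at its later endpoint, and only if it is covered at the end. Hence
\begin{equation}\label{count}
\sum_j b_j\le W .
\end{equation}
When $j$ arrives, each graph has at most $g_j$ uncovered edges at $j$. Since $d_j$ and $c_j$ are the degrees of $j$ in the graphs of two different bidders,
\begin{equation}\label{two}
d_j+c_j\le 2g_j+b_j .
\end{equation}
Summing over $j$ gives $\sum_j(d_j+c_j)\le 2W+W$. \qed

\subsubsection*{Proof of Claim \ref{weak}}

Let $h_j=g_j$ if the algorithm gives $j$ to its owner, and $h_j=0$ otherwise. Marginal values do not increase during the run, so $v_i(j|S_i)\le g_j$ for all $i$ and $j$. By monotonicity and submodularity,
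\begin{equation}\label{classic}
OPT\ \le\ \sum_i\Big(v_i(S_i)+\sum_{j\in OPT_i\setminus S_i}v_i(j|S_i)\Big)\ \le\ W+\sum_j(g_j-h_j)\ =\ 2W-\sum_j h_j .
\end{equation}
It therefore suffices to show that $E[h_j]\ge (d_j-c_j)/2$ for every item $j$.

Let $X_j$ be the number of neighbours of $j$ in $G_{O(j)}$ that arrive after $j$. The position of $j$ among itself and its $d_j$ neighbours is uniform, so $X_j$ is uniform on $\{0,\ldots,d_j\}$. When $j$ arrives, its edges to later neighbours are uncovered. Its marginal value is then at least $X_j$ for the owner, and at most $c_j$ for everyone else. Consequently,
\begin{equation}\label{early}
X_j>c_j\quad\Longrightarrow\quad h_j=g_j\ge X_j .
\end{equation}
The required bound is trivial if $c_j\ge d_j$, and otherwise
\[
E[h_j]\ \ge\ \frac{(c_j+1)+\cdots+d_j}{d_j+1}\ =\ \frac{d_j-c_j}{2}\cdot\frac{d_j+c_j+1}{d_j+1}\ \ge\ \frac{d_j-c_j}{2}.
\]
This proves the claim and completes the proof of Theorem \ref{main}. \qed

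\subsection{An Improved Ratio}

The four numbered facts above give a better constant if we combine them before summing over the items.

\begin{theorem}
If all valuations are vertex cover valuations, then $E[W]\ge\frac 3 5\,OPT$.
\end{theorem}
\begin{proof}
Let $Z_j=2g_j+b_j+h_j-d_j$. We compare $Z_j$ with $2X_j$.
\begin{itemize}
\item On the event $X_j>c_j$ we have $Z_j\ge g_j+h_j\ge 2X_j$. The first step uses $d_j\le g_j+b_j$, which is the argument for \eqref{two} applied to the owner's graph alone. The second is \eqref{early}.
\item On the event $X_j\le c_j$ we have $Z_j\ge c_j$ by \eqref{two}. Conditioned on this event, $X_j$ is uniform on $\{0,\ldots,\min(c_j,d_j)\}$, so the conditional mean of $2X_j$ is at most $c_j$.
\end{itemize}
Hence $E[Z_j]\ge E[2X_j]=d_j$. Summing over $j$ and using \eqref{count} and \eqref{classic},
\[
2\,OPT\ \le\ 2\sum_j d_j\ \le\ E\Big[\sum_j(2g_j+b_j+h_j)\Big]\ \le\ E\big[2W+W+(2W-OPT)\big].
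\]
That is, $5E[W]\ge 3\,OPT$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BTW26}
Xiaohui Bei, Zhihao Gavin Tang, and Wenhao Wu.
Beating one half for online bipartite matching with reusable resources.
arXiv:2610.01993, 2026. Appendix C.

\bibitem{BFFG18}
Niv Buchbinder, Moran Feldman, Yuval Filmus, and Mohit Garg.
Online submodular maximization: Beating 1/2 made simple.
arXiv:1807.05529, 2018.

\bibitem{DM15}
Shahar Dobzinski and Ami Mor.
On the greedy algorithm for combinatorial auctions with a random order.
arXiv:1502.02178, 2015.

\bibitem{FNW78}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions II.
\emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem{KMZ18}
Nitish Korula, Vahab Mirrokni, and Morteza Zadimoghaddam.
Online submodular welfare maximization: Greedy beats 1/2 in random order.
\emph{SIAM Journal on Computing}, 47(3):1056--1086, 2018.

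\bibitem{LLN01}
Benny Lehmann, Daniel Lehmann, and Noam Nisan.
Combinatorial auctions with decreasing marginal utilities.
In \emph{ACM Conference on Electronic Commerce}, 2001.

\end{thebibliography}

\end{document}
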